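# Heterogeneous delays act as synaptic filtering plus Gaussian noise in strongly coupled networks of noisy spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow synapses and scattered axonal delays both spread the effect of a spike in time. Biggio, Storace and Mattia argued that the two are interchangeable when the recurrent current fluctuates little. We determine what replaces this equivalence at strong coupling, where a neuron has $C$ inputs of size $C^{-1/2}$. We consider $N$ current-based neurons of any type, with a refractory period, independent white noise and square-integrable synaptic pulses. The wiring is arbitrary. We prove that, on a fixed time window and on average over independent frozen delays, the delay network is within relative entropy $O(N/C)$ of the filter network with an explicit Gaussian current added. This order is optimal. For i.i.d. weights of mean $O(1/N)$ and smooth pulses with a latency, we derive the large-network limit and classify the synapses that share it. If the weight variance survives in the limit, no finite set of synaptic waveforms reproduces the input statistics of a continuous delay distribution. Finally, we exhibit leaky integrate-and-fire networks with a long refractory period in which, in this limit, delays preserve the memory of a single volley forever, while the matched filter leaves the network almost silent.

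## I. Introduction

A network can keep its recent past in its units or in the lines between them. Cortex does both. A slow synapse stretches each spike into a long current, while axons of different lengths deliver the same brief spike at different times. Biggio, Storace and Mattia [1] called these mechanisms *local* and *distributed* inertia, and asked whether the collective dynamics can tell them apart. Their mean-field reduction, supported by simulations, says that it cannot, provided that the synaptic waveform matches the delay density and the recurrent current fluctuates little.

The last condition excludes a regime of central interest. In balanced networks [2,3] a neuron receives $C$ inputs of size $C^{-1/2}$, and the recurrent fluctuations drive the firing. Three obstacles then arise. Frozen delays are reused at every spike and become correlated with the activity. The threshold makes spike times discontinuous functions of the input. And the network may amplify a perturbation by a factor $\sqrt C$ at each passage.

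Here we avoid these obstacles by comparing probability laws instead of trajectories. For refractory neurons with private white noise and pulses of finite width, we show that independent delays amount to the matched filter plus a Gaussian current generated by the presynaptic spikes (Theorems 1 and 2). The error bound is explicit at finite $N$ and polynomial in the observation time. It needs no assumption on the structure or stability of the network.

We then ask when the added current can be dropped. For homogeneous random networks with smooth pulses and a latency, Theorems 3 and 4 give a necessary and sufficient condition, and it singles out the regime of Ref. [1]. Theorem 5 shows by example that the added current can decide whether the network has a memory.

## II. Local and distributed inertia in a noisy network

Let $Y_i(t)$ be the charge delivered to neuron $i$ up to time $t$. The neuron responds with a spike train $S_i=\Psi_i(Y_i)$, a counting measure on $[0,\infty)$. We assume only that the measurable map $\Psi_i$ is

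- *causal*: the spikes in $[0,t]$ depend on $Y_i$ in $[0,t]$;
- *refractory*: consecutive spikes are at least $\tau_r>0$ apart.

The initial state is part of $\Psi_i$. All the usual integrate-and-fire models with a refractory period qualify. Our example is the leaky integrate-and-fire (LIF) neuron
$$dV=-V\,dt+dY,\qquad V(0)=0, \tag{1}$$
which spikes when $V$ reaches $v_{\rm thr}>0$ and is then held at $0$ for a time $\tau_r$. A LIF network starts *with a volley* if all neurons spike at $t=0$, and *from rest* if none does.

Measuring charge in units of the noise amplitude, the network equations are
$$dY_i=\Big[I_i^{\rm ext}(t)+\sum_{j=1}^N (k_{ij}*S_j)(t)\Big]dt+dW_i,\qquad Y_i(0)=0. \tag{2}$$
The $W_i$ are independent Brownian motions. The external currents and the kernels $k_{ij}$ are locally square integrable, and the kernels vanish at negative times. Fix a horizon $T$ and set
$$\|k\|_*=\sup_S\|k*S\|_{L^2[0,T]}\le(1+T/\tau_r)\,\|k\|_{L^2[0,T]},$$
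where the supremum is over refractory trains. The drift in Eq. (2) is thus bounded in $L^2[0,T]$ by a constant. By Girsanov's theorem, Eq. (2) has a weak solution, unique in law.

Let $q\ge0$ be a square-integrable pulse of unit area and $\rho$ a probability law on $[0,\infty)$. The two kinds of inertia are
$$k_{ij}(t)=J_{ij}\,q(t-\delta_{ij})\quad\text{(delay network)},\qquad k_{ij}=J_{ij}\,q*\rho\quad\text{(filter network)}. \tag{3}$$
The delays $\delta_{ij}\sim\rho$ are drawn once, independently of each other and of the noise. The synapses of Ref. [1] correspond to an exponential $\rho$ in the limit of a narrow pulse.

We compare laws of $(Y_1,\dots,Y_N)$ on $[0,T]$ through the relative entropy $H(P|Q)=\mathbb E_P\log(dP/dQ)$. An upper bound on it also holds for any function of the inputs, such as the full spike raster.

## III. Gaussian reduction of the synaptic disorder

In this section the $k_{ij}$ are any independent random elements of $L^2[0,T]$ with finite second moments. They need not be identically distributed. We use three laws:

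- $P$ is the law of Eq. (2), averaged over the kernels.
- $Q$ is the same average with the kernels replaced by independent Gaussian kernels of the same means and covariances.
- $\bar P$ is the law with the mean kernels $\bar k_{ij}$.

With $k'_{ij}$ an independent copy of $k_{ij}$, put
$$v_{ij}=\|k_{ij}-k'_{ij}\|_*^2,\qquad \alpha_i=\sum_j\mathbb E\,v_{ij},\qquad \beta_i=\sum_j\mathbb E\,(e^{v_{ij}}-1-v_{ij}). \tag{4}$$

Suppose first that each kernel takes finitely many values. Fix a neuron $i$ and drop its index. Write $k_j=k_j(\theta_j)$, where the label $\theta_j$ has law $\pi_j$ on a finite set. Let $\mathcal V$ be the Euclidean space of families $f=(f_j)$, with $f_j$ a function of the $j$th label, and define
$$\langle f,f'\rangle=\sum_j\sum_{\theta'}\pi_j(\theta')f_j(\theta')f'_j(\theta'),\qquad f(\theta)=\sum_jf_j(\theta_j).$$
Let $\mathcal V_0$ be the subspace in which every $f_j$ has mean zero. Define $\phi_t\in\mathcal V_0$ by
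$$\phi_{t,j}(\theta')=\big((k_j(\theta')-\bar k_j)*S_j\big)(t).$$
The current due to the disorder is $Z(t)=\phi_t(\theta)$. Subtracting from $Y$ the charge due to $I^{\rm ext}$ and to the mean kernels leaves a process $U$ with $dU=Z\,dt+dW$. Both $\phi$ and $U$ are adapted to the filtration $\mathcal F_t$ generated by $Y_1,\dots,Y_N$. Set
$$u_t=\int_0^t\phi_s\,dU,\qquad w_t=\int_0^t\phi_s\,dW,\qquad A_t=\int_0^t\phi_s\otimes\phi_s\,ds.$$

Under $\bar P$ the $U_i$ are independent Brownian motions. For given labels, the density of the network relative to $\bar P$ is a product of one factor per neuron,
$$\mathcal L_t(\theta)=\exp\Big(\int_0^t\phi_s(\theta)\,dU-\frac12\int_0^t\phi_s(\theta)^2ds\Big).$$
Different neurons have independent incoming labels. Hence, as in Ref. [4], $dP/d\bar P$ is the product of the averaged factors $\bar{\mathcal L}_t=\sum_\theta\pi(\theta)\mathcal L_t(\theta)$, where $\pi=\prod_j\pi_j$. Given $\mathcal F_t$, the labels of a neuron have law $\pi(\theta)\mathcal L_t(\theta)/\bar{\mathcal L}_t$. It follows that
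$$d\bar{\mathcal L}=\hat Z\,\bar{\mathcal L}\,dU,\qquad \hat Z(t)=\mathbb E[Z(t)\mid\mathcal F_t].$$

For Gaussian kernels, $Z$ is replaced by $\langle G,\phi_t\rangle$ with $G$ standard Gaussian in $\mathcal V_0$. The averaged factor is
$$\det(1+A_t)^{-1/2}\exp\big(\tfrac12\langle u_t,(1+A_t)^{-1}u_t\rangle\big).$$
By Itô's formula it obeys the same equation as $\bar{\mathcal L}$, with $\hat Z$ replaced by $\tilde Z(t)=\langle\phi_t,(1+A_t)^{-1}u_t\rangle$. Under $P$ the processes $U_i-\int\hat Z_i\,dt$ are independent Brownian motions. Therefore
$$H(P|Q)=\frac12\sum_i\mathbb E\int_0^T(\hat Z_i-\tilde Z_i)^2dt \tag{5}$$
whenever the right side is finite. Here and below, $\mathbb E$ refers to the joint law of the labels and the non-Gaussian network.

The difference $\hat Z-\tilde Z$ can be computed exactly by resampling one synapse, in the spirit of Stein's exchangeable pairs [5]. Define
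$$M_j(t,\theta')=\int_0^t\big[\phi_{s,j}(\theta')-\phi_{s,j}(\theta_j)\big]dW,\qquad r_{t,j}(\theta')=e^{M_j-[M_j]/2}-1-M_j,$$
where $[M_j]$ is the quadratic variation.

**Lemma 1.** *For every $\mathcal F_t$-measurable $\psi\in\mathcal V_0$,*
$$\mathbb E\big[\psi(\theta)-\langle\psi,w_t\rangle\mid\mathcal F_t\big]=\mathbb E\big[\langle\psi,r_t\rangle\mid\mathcal F_t\big]. \tag{6}$$
*Moreover $\mathbb E\sup_{t\le T}\|r_t\|^2\le4\beta_i$.*

*Proof.* Replacing $\theta_j$ by $\theta'$ multiplies $\mathcal L_t(\theta)$ by $\Lambda_j(\theta')=e^{M_j-[M_j]/2}$. Exchanging the summation variables $\theta_j$ and $\theta'$ gives
$$\sum_\theta\pi(\theta)\mathcal L_t(\theta)\,\psi_j(\theta_j)=\sum_\theta\pi(\theta)\mathcal L_t(\theta)\sum_{\theta'}\pi_j(\theta')\psi_j(\theta')\Lambda_j(\theta').$$
Summing over $j$ yields $\mathbb E[\psi(\theta)\mid\mathcal F_t]=\mathbb E[\langle\psi,\Lambda\rangle\mid\mathcal F_t]$. Now $M_j(t,\theta')=w_{t,j}(\theta')-w_{t,j}(\theta_j)$, and $\psi_j$ is orthogonal to constants. So $\langle\psi,w_t\rangle=\langle\psi,1+M\rangle$, and Eq. (6) follows.

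Given the labels, $M_j$ is a continuous martingale with $[M_j]_T\le v:=\|k_j(\theta')-k_j(\theta_j)\|_*^2$. Represent it as a time-changed Brownian motion $\mathsf B$. Then $r_{t,j}(\theta')$ is the martingale $e^{\mathsf B_s-s/2}-1-\mathsf B_s$ evaluated at times $s\le v$. Its second moment at $s=v$ is $e^v-1-v$. Apply Doob's inequality, average over the labels and $\theta'$, and sum over $j$. ∎

Choose $\psi=(1+A_t)^{-1}\phi_t$. Then
$$Z(t)=\psi(\theta)+(A_t\psi)(\theta),\qquad \tilde Z(t)=\langle\psi,u_t\rangle=\langle\psi,w_t\rangle+(A_t\psi)(\theta).$$
By Eq. (6), $\hat Z-\tilde Z=\mathbb E[\langle\psi,r_t\rangle\mid\mathcal F_t]$. We have $\|\psi\|\le\|\phi_t\|$. Also $\int_0^T\|\phi_t\|^2dt\le\alpha_i/2$ for every raster, since a variance is half the mean square difference of two independent copies. Thus
$$\mathbb E\int_0^T(\hat Z-\tilde Z)^2dt\le\mathbb E\int_0^T\|\phi_t\|^2\|r_t\|^2dt\le2\alpha_i\beta_i. \tag{7}$$

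It remains to remove the restriction to finitely many values. Replace each kernel $k$ by $k^{(n)}=\mathbb E[k\mid\mathcal G_n]$, where the finite $\sigma$-fields $\mathcal G_n$ increase to $\sigma(k)$. By Jensen's inequality this does not increase $\alpha_i$ or $\beta_i$, and $k^{(n)}\to k$ in mean square. Since $\operatorname{Cov}k=\operatorname{Cov}k^{(n)}+\operatorname{Cov}(k-k^{(n)})$, the Gaussian counterparts can also be coupled to converge in mean square.

For two deterministic arrays $k$ and $\tilde k$, Girsanov's theorem bounds the relative entropy by $\frac12\sum_i(\sum_j\|k_{ij}-\tilde k_{ij}\|_*)^2$. By Pinsker's inequality, both averaged laws therefore converge in total variation. Relative entropy is jointly lower semicontinuous, so Eqs. (5) and (7) prove the following.

**Theorem 1.** *For causal refractory neurons and independent random kernels with finite second moments in $L^2[0,T]$,*
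$$H(P|Q)\le\sum_{i=1}^N\alpha_i\beta_i.$$

The mean kernels do not appear in the bound. It is therefore unaffected by the large feedback gains of a balanced network.

## IV. Equivalence at strong coupling

Fix a weight matrix $J$ and take the delay kernels of Eq. (3). Their means are the filter kernels. So $Q$ is the law of the *filter network with added noise*,
$$dY_i=\Big[I_i^{\rm ext}+\sum_jJ_{ij}\,(q*\rho*S_j)+\xi_i\Big]dt+dW_i,\qquad \xi_i=\sum_jJ_{ij}\,\zeta_{ij}*S_j. \tag{8}$$
The $\zeta_{ij}$ are independent centered Gaussian kernels with the covariance of $q(\cdot-\delta)$. For prescribed presynaptic trains, the currents $\xi_i$ are independent and Gaussian, with
$$\mathbb E\,\xi_i(t)\xi_i(s)=\sum_jJ_{ij}^2\operatorname{Cov}_{\delta\sim\rho}\big[(q*S_j)(t-\delta),\,(q*S_j)(s-\delta)\big]. \tag{9}$$

Let $\kappa=\|q\|_*^2$. A delay does not increase $\|q\|_*$, and $q\ge0$, so $v_{ij}\le2\kappa J_{ij}^2$. For $v\le1$ we have $e^v-1-v\le(e-2)v^2$. Since $8(e-2)<6$, Theorem 1 gives our main result.

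**Theorem 2.** *Take any causal refractory neurons, any delay law $\rho$, and any real matrix $J$ with $2\kappa\max J_{ij}^2\le1$. The delay network $P$, averaged over its independent delays, and the network $Q$ of Eq. (8) satisfy*
$$H(P|Q)\le6\kappa^3\sum_i\Big(\sum_jJ_{ij}^2\Big)\Big(\sum_jJ_{ij}^4\Big). \tag{10}$$
*If each neuron has at most $C$ inputs and $|J_{ij}|\le B/\sqrt C$, the right side is at most $6\kappa^3B^6N/C$.*

The matrix may obey Dale's law, be spatially structured or be the product of learning, as long as it is fixed before the delays are drawn. The same proof allows $\rho$ to depend on the synapse.

For any event $\mathcal A$, the entropy inequality gives
$$P(\mathcal A)\le\frac{H(P|Q)+\log2}{\log(1/Q(\mathcal A))}.$$
In dense networks, with $C$ proportional to $N$, the numerator stays bounded. Every property that holds for Eq. (8) with probability tending to one then also holds for the delay network. By Markov's inequality, it does so for all but a vanishing fraction of the delay realizations. In sparser networks the same is true of properties for which $\log(1/Q(\text{failure}))\gg N/C$.

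A rectangular pulse of width $\varepsilon\le\tau_r$ has $\kappa\le(1+T/\tau_r)/\varepsilon$. The entropy per neuron thus vanishes even for growing windows and shrinking pulses, provided this ratio is $o(C^{1/3})$.

The order $N/C$ cannot be improved. Take neurons that spike only at $t=0$, each with $C$ inputs of weight $C^{-1/2}$. The $U_i$ are then independent under both laws. Let $\chi$ be the centered version of $\int_0^tq(s-\delta)\,ds$. Under $Q$, $U_i(t)$ is a centered Gaussian, so $\mathbb E_Q\sin U_i(t)=0$. Expanding the characteristic function of $\chi$ gives
$$\mathbb E_P\sin U_i(t)=-e^{-(t+\mathbb E\chi^2)/2}\,\frac{\mathbb E\chi^3}{6\sqrt C}+O(1/C).$$
If $\mathbb E\chi^3\neq0$, Pinsker's inequality yields an entropy of order at least $1/C$ per neuron. This is the case for exponential delays and $t$ just after the onset of the pulse.

## V. Testing the equivalence in random networks

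### A. Mean-field limit

Let all neurons share the same $\Psi$ and $I^{\rm ext}$. An *ensemble* is an array of i.i.d. kernels $k_{ij}=J_{ij}h_{ij}$, with weight and waveform independent, that satisfies the following for some constants $m$, $g\ge0$, $B$ and $\delta_{\min}>0$.

- For some $C=C_N\le N$ tending to infinity,
$$\mathbb EJ=m/N,\qquad |N\,\mathbb EJ^2-g^2|\le B/\sqrt C,\qquad |J|\le B/\sqrt C.$$
- The law of $h$ does not depend on $N$. The waveform is absolutely continuous, vanishes up to the latency $\delta_{\min}$, and obeys $\|h\|_\infty+\|h'\|_{L^2}\le B$.

Weights equal to $m/C$ with probability $C/N$ give $g=0$, the regime of small fluctuations. Weights $\pm g/\sqrt C$ give strong coupling. When $q$ satisfies the conditions on $h$, Eq. (3) defines a *delay ensemble* and its *matched filter ensemble*.

Define the *signature* of an ensemble as the pair
$$a(t)=m\,\mathbb Eh(t),\qquad \Gamma(t,s)=g^2\,\mathbb E\,h(t)h(s).$$
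For a train $S$, put $\Gamma_S(t,s)=\iint\Gamma(t-t',s-s')\,S(dt')S(ds')$. The mean-field neuron is
$$dY=(I^{\rm ext}+b+Z)\,dt+dW,\qquad S=\Psi(Y),\qquad b=\mathbb E[a*S],\qquad K=\mathbb E\,\Gamma_S, \tag{11}$$
where $Z$ is now a centered Gaussian process of covariance $K$, independent of $W$. Because of the latency, the law of $Y$ up to time $t$ fixes $b$ and $K$ up to time $t+\delta_{\min}$. By induction, Eq. (11) has a unique solution law $\mu$ on $[0,\infty)$.

**Theorem 3.** *For every ensemble and every $T$ there is a constant $c$, independent of $N$ and $C$, such that the averaged network law on $[0,T]$ satisfies*
$$H(P\,|\,\mu^{\otimes N})\le c\,N/C.$$
*For every measurable function $f$ of the path on $[0,T]$ with $|f|\le1$, the population average $N^{-1}\sum_if(Y_i)$ has mean square distance at most $c/C$ from $\mathbb E_\mu f$.*

The proof is in Appendix A.

### B. Which ensembles are equivalent

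Call two ensembles *equivalent* if, with the same neurons and external current, they have the same limit $\mu$. This means that a typical neuron has the same joint statistics of input and spikes.

**Theorem 4.** *Assume that the neuron spikes with positive probability when driven by white noise alone.*

*(a) Two ensembles are equivalent if and only if they have the same signature.*

*(b) A delay ensemble is equivalent to its matched filter ensemble if and only if $g=0$ or $\rho$ is a point mass. If $g>0$ and the support of $\rho$ has more than $r$ points, the delay ensemble is not equivalent to any ensemble whose waveforms lie in a fixed space of dimension $r$.*

*(c) Take LIF neurons with constant $I^{\rm ext}$, started with a volley, and exponential $\rho$. For every $g>0$, the delay ensemble and its matched filter ensemble differ already in the limiting law of the spike train.*

*Proof.* (a) Equation (11) depends on the ensemble only through $(a,\Gamma)$. Conversely, $\mu$ determines $b$, $K$ and the law of $S$. Laplace transforms at $\lambda,\lambda'>0$ give
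$$\hat b(\lambda)=\hat a(\lambda)\,\mathbb E\hat S(\lambda),\qquad \hat K(\lambda,\lambda')=\hat\Gamma(\lambda,\lambda')\,\mathbb E[\hat S(\lambda)\hat S(\lambda')].$$
Both expectations are finite by refractoriness. They are positive because $\mu$ is equivalent to Wiener measure on finite intervals. So $\mu$ determines $a$ and $\Gamma$.

(b) If $g=0$ or $\rho$ is a point mass, the signatures agree. Let $g>0$. The rank of $\Gamma$ for the delay ensemble is the dimension of the span of the continuous functions $\delta\mapsto q(t-\delta)$ in $L^2(\rho)$. This is the rank of the array $q(t-\delta)$ with $t\ge0$ and $\delta\in\operatorname{supp}\rho$. Distinct translates of $q$ have distinct onsets and are linearly independent. The rank is therefore the number of support points. Waveforms in a space of dimension $r$ give rank at most $r$, and the matched filter has $r=1$.

Part (c) is proved in Appendix B. ∎

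The difference is easy to display for exponential delays of mean $\tau$. Let $x=q*S$. The mean current obeys $(1+\tau\partial_t)b=m\,\mathbb Ex$ in both networks, as in Ref. [1]. Differentiating the definition of $K$ gives
$$\begin{aligned}(1+\tau\partial_t+\tau\partial_s)\,K&=g^2\,\mathbb E\,x(t)x(s)&&\text{(delays)},\\ (1+\tau\partial_t)(1+\tau\partial_s)\,K&=g^2\,\mathbb E\,x(t)x(s)&&\text{(filter)}.\end{aligned} \tag{12}$$
On functions of $t-s$, the first operator is the identity, while inverting the second divides the spectrum by $1+\omega^2\tau^2$. Delays smooth the population signal but leave the spectrum of stationary fluctuations unchanged.

### C. A memory supported only by distributed inertia

**Theorem 5.** *Let $q$ be Lipschitz and supported in $[\delta_{\min},1]$. Take LIF neurons, exponential delays of mean $\tau$, and*
$$I^{\rm ext}=m=0,\qquad \tau=\tau_r=g=L,\qquad v_{\rm thr}=L^{1/4}.$$
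*Let $F(t)$ be the limit, as $N\to\infty$, of the fraction of neurons that spike in $(t,t+2L]$. If $L$ is large enough, then for all $t\ge0$:*

- *in the delay network started with a volley, $F(t)\ge2/5$;*
- *in the delay network started from rest, $F(t)\le3/L$;*
- *in the matched filter network, with either start, $F(t)\le3/L$.*

The proof is in Appendix C. The two networks have the same neurons, weights and mean kernels. Only the delay network sustains the activity evoked by the volley, and it does so through the current of Eq. (9).

## VI. Discussion

Under the hypotheses of Theorem 2, distributed inertia equals local inertia plus a Gaussian current, up to an entropy $O(1/C)$ per neuron. The current has variance of order $\sum_jJ_{ij}^2$. It is negligible in the regime of Ref. [1] and of order one at strong coupling.

### A. Comparison with previous studies

Mean-field limits with random delays were proved by Touboul and by Quiñinao and Touboul [6] at weak coupling, where the current (9) vanishes. Recent results for integrate-and-fire populations with transmission kernels [7] also concern weak coupling. That colored noise changes the rate of a single neuron is well known [8]. Equation (11) has the form expected from dynamical mean-field theory [9] and its self-consistent versions for spiking neurons [10].

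The rigorous theory of strong random coupling goes back to Ben Arous and Guionnet [4]. Cabana and Touboul [11] treated rate neurons with Gaussian weights and delays fixed by the populations. Universality in the weight distribution was proved for soft spins by Dembo, Lubetzky and Zeitouni [12], who raised the extension to networks with delays; see also Ref. [13].

Two recent works are closest in method. Arnese and Hu [14] obtain quantitative universality by comparing the conditional mean of the disorder with its Gaussian formula, which is also the strategy of Sec. III. Touboul [15] compares general and Gaussian weights through relative entropy. Both concern scalar random weights in homogeneous networks. Theorem 1 treats function-valued disorder around an arbitrary mean network, with discontinuous neurons, and this is what permits a fixed wiring diagram in Theorem 2. The entropy and Gronwall argument of Appendix A follows a standard scheme [16].

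### B. Dimensional reduction

For exponential delays, Eq. (8) can be realized with filters in place of the random delays. The Laguerre polynomials $L_n(\delta/\tau)$ form an orthonormal basis of $L^2(\rho)$. The classical expansion in this basis reads
$$q(t-\delta)=\sum_{n\ge0}L_n(\delta/\tau)\,q_n(t),\qquad \hat q_n(\lambda)=\hat q(\lambda)\,\frac{(\lambda\tau)^n}{(1+\lambda\tau)^{n+1}}.$$
So the kernels in Eq. (8) are $J_{ij}(q_0+\sum_{n\ge1}G_{ijn}q_n)$, with independent standard Gaussian $G_{ijn}$. They are outputs of a cascade of identical first-order filters, and the equivalence of Ref. [1] keeps the stage $n=0$. At strong coupling no finite truncation is exact, since its covariance has finite rank while that of the delays does not.

### C. Limitations

The proofs need private white noise, a refractory period and square-integrable pulses. Dirac pulses are only approached, in the sense described in Sec. IV. The delays must be independent across synapses, which excludes the constraint $\delta_{ij}=\delta_{ji}$.

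Theorem 2 covers balanced networks obeying Dale's law, but Theorems 3–5 assume i.i.d. weights with mean $O(1/N)$. In Theorem 5 the limit $N\to\infty$ is taken first. Its refractory period is much longer than the membrane time constant, and we do not claim the same separation for cortical parameter values.

## Appendix

### A. Proof of Theorem 3

Constants $c$ may depend on $T$ and on the model, but not on $N$ or $C$. Let $\mathcal H_t$ be the Hilbert space of absolutely continuous functions on $[0,t]$ with $f(0)=0$ and norm $\|f'\|_{L^2}$. Point evaluations and convolutions with refractory trains are uniformly bounded on these spaces.

We use only the following properties of the i.i.d. kernels:
$$N\,\mathbb Ek=a,\quad \|k\|_{\mathcal H_T}\le c,\quad N\,\mathbb E\|k\|_{\mathcal H_T}^4\le\frac cC,\quad \|N\operatorname{Cov}k-\Gamma\|_{\mathcal H_T\otimes\mathcal H_T}\le\frac c{\sqrt C}.$$
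At fixed $N$, the approximations $k^{(n)}$ of Sec. III inherit them for large $n$, with $c$ doubled. By lower semicontinuity we may assume that the kernels take finitely many values. These properties also give $\beta_i\le c/C$.

Let $H_t$ be the relative entropy of $P$ with respect to $\mu^{\otimes N}$ on $\mathcal F_t$. Put $b^N=N^{-1}\sum_ja*S_j$ and $K^N(t,s)=\langle\phi_t,\phi_s\rangle$, which are the same for all neurons. Define
$$D_t^2=\|b^N-b\|_{\mathcal H_t}^2+\|K^N-K\|_{\mathcal H_t\otimes\mathcal H_t}^2.$$
Both $D_t$ and $\|\phi_t\|$ are bounded by a constant.

*Entropy controls $D_t$.* Pinelis' inequality [17] states that the average $\bar\eta$ of $N$ independent centered Hilbert-space variables of norm at most $c_0$ obeys
$$\Pr(\|\bar\eta\|\ge y)\le2e^{-Ny^2/(2c_0^2)}.$$
Hence $\mathbb E\exp(N\|\bar\eta\|^2/4c_0^2)\le3$. Up to an error $c/\sqrt C$, the pair $(b^N-b,K^N-K)$ is such an average under $\mu^{\otimes N}$. The inequality $\mathbb E_P\Phi\le H_t+\log\mathbb E_{\mu^{\otimes N}}e^\Phi$, valid for $\mathcal F_t$-measurable $\Phi$, gives
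$$N\,\mathbb E D_t^2\le c\,(H_t+N/C). \tag{13}$$

*$D_t$ controls the growth of entropy.* Let $R_t\in L^2[0,t]$ solve
$$R_t(s)+\int_0^tK(s,s')R_t(s')\,ds'=K(t,s).$$
Positivity of $K$ gives $\|R_t\|_{L^2}\le c$. By the likelihood formula for a Gaussian signal in white noise [18], $\mu$ has the Girsanov density associated with the drift
$$I^{\rm ext}(t)+b(t)+\int_0^tR_t(s)\,\big[dY-(I^{\rm ext}+b)\,ds\big].$$
Under $P$ the drift of $Y_i$ is $I^{\rm ext}+b^N+\hat Z_i$. Introduce the uniformly bounded functional $\ell_tf=f(t)-\int_0^tR_tf\,ds$ on $\mathcal H_t$. The difference of the drifts is
$$\Delta_i(t)=\ell_t(b^N-b)+\hat Z_i(t)-\int_0^tR_t\,dU_i.$$

Apply Lemma 1 with $\psi=\ell_t\phi$, for which $\|\psi\|\le c$. The equation for $R_t$ gives
$$\langle\psi,\phi_s\rangle=R_t(s)+e_t(s),\qquad e_t(s)=\ell_t\big[(K^N-K)(\cdot,s)\big],\qquad \|e_t\|_{\mathcal H_t}\le cD_t.$$
These functions are absolutely continuous, so their integrals against $dW_i$ are defined pathwise by parts. Since $\psi(\theta)=\ell_tZ_i$,
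$$Z_i(t)-\int_0^tR_t\,dU_i=\psi(\theta)-\langle\psi,w_t\rangle+\int_0^te_t\,dW_i.$$
The last integral is at most $cD_tW_i^*$ in absolute value, where $W_i^*=\sup_{s\le T}|W_i(s)|$. Condition on $\mathcal F_t$ and use Lemma 1 and Jensen's inequality:
$$\sum_i\mathbb E\Delta_i(t)^2\le cN\,\mathbb ED_t^2+c\,\frac NC+c\,\mathbb E\Big[D_t^2\sum_i(W_i^*)^2\Big].$$

The $W_i^*$ are i.i.d. Let $y$ be the sum in the last term minus its mean, so that $\mathbb Ey^2\le cN$. Since $y\le N+y^2/4N$ and $D_t\le c$, that term is at most $cN\,\mathbb ED_t^2+c$. In particular $H_t=\frac12\sum_i\int_0^t\mathbb E\Delta_i^2\,ds$ is finite, and by Eq. (13)
$$H_t\le c\int_0^t(H_s+N/C)\,ds.$$
Gronwall's lemma proves the entropy bound. The argument leading to Eq. (13), applied to $f(Y_i)-\mathbb E_\mu f$, proves the second statement. ∎

### B. Proof of Theorem 4(c)

The idea is that very short interspike intervals measure the input current. Write $v=v_{\rm thr}$ and fix a deterministic current $I$ with $I'\in L^2$. Let $p(s,\varepsilon;I)$ be the probability that a neuron released from $0$ at time $s$ spikes within a time $\varepsilon$. Let $X$ be a Brownian motion from $0$ and $\eta$ its hitting time of $v$. Girsanov's theorem and integration by parts give $p=\mathbb E[e^{\Phi};\eta\le\varepsilon]$, where
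$$\Phi=vI(s)-\frac{v^2-\eta}2+\int_0^\eta I'(s+u)(v-X_u)\,du-\frac12\int_0^\eta\big(I(s+u)-X_u\big)^2du.$$
By the reflection principle,
$$\Pr\Big(\min_{u\le\eta}X_u\le-y\;\Big|\;\eta\le\varepsilon\Big)\le\frac{\Pr(X_\varepsilon\ge v+2y)}{\Pr(X_\varepsilon\ge v)}\le e^{-2y^2/\varepsilon}.$$
It follows that, as $\varepsilon\to0$ and $s\to s_0$,
$$\frac{p(s,\varepsilon;I)}{\Pr(\eta\le\varepsilon)}\longrightarrow e^{vI(s_0)-v^2/2}.$$
The same estimate bounds the ratio by $c\exp(c\|I\|+c\varepsilon^2\|I\|^2)$ for $\varepsilon\le1$, where $\|I\|=\|I\|_\infty+\|I'\|_{L^2}$ on a fixed finite window.

Let $\mathcal A_\varepsilon$ be the event that the first $n$ interspike intervals are at most $\tau_r+\varepsilon$. Given $I$, the strong Markov property places its probability between the products, over $l=1,\dots,n$, of the infima and of the suprema of $p(s,\varepsilon;I)$ on $s\in[l\tau_r,l\tau_r+n\varepsilon]$. Now average over the Gaussian current $I=I^{\rm ext}+b+Z$ of Eq. (11). Fernique's theorem justifies dominated convergence, so
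$$\frac{\mu(\mathcal A_\varepsilon)}{\Pr(\eta\le\varepsilon)^n}\longrightarrow\exp\Big(v\sum_{l=1}^n\big[I^{\rm ext}+b(l\tau_r)\big]-\frac{nv^2}2+\frac{v^2}2\operatorname{Var}\sum_{l=1}^nZ(l\tau_r)\Big).$$

Suppose the two spike-train laws were equal. Then $b$ would be the same in both networks, and so would the variance in this limit. Put $y(\delta)=\sum_{l=1}^n(q*S)(l\tau_r-\delta)$. The variance for the delay ensemble exceeds that for the filter ensemble by
$$g^2\,\mathbb E_S\operatorname{Var}_{\delta\sim\rho}y(\delta).$$
The function $y$ is continuous and vanishes for $\delta>n\tau_r$. Because of the initial spike, $y(\delta)\ge q(n\tau_r-\delta)$, which is positive for some $\delta\ge0$ if $n$ is large. The exponential law has full support, so the excess is positive. This is a contradiction. ∎

### C. Proof of Theorem 5

By Theorem 3, $F(t)$ is the $\mu$-probability of a spike in $(t,t+2L]$. Here $b=0$, and constants $c$ depend only on $q$. Define
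$$X(t)=\int_0^te^{-(t-s)}dY,\qquad X^*_t=\sup_{0\le s\le t}e^{-(t-s)}|X(s)|.$$
The process $X$ is centered Gaussian. If the neuron was last released from $0$ at time $t_0$, then
$$V(t)=X(t)-e^{-(t-t_0)}X(t_0). \tag{14}$$

Suppose $K(s,s)\le K_*$ for $s\le t$. On each unit interval, the supremum of $|X|$ has $L^{12}$ norm at most $c(1+K_*)^{1/2}$. This is standard for the Ornstein–Uhlenbeck part, and follows from Minkowski's inequality for the part due to $Z$. Summing a geometric series gives the same bound for $X_t^*$. By Eq. (14), a spike at a positive time in $(t-1,t]$ forces $2eX_t^*\ge L^{1/4}$. Hence
$$\mu\big(\text{spike at a positive time in }(t-1,t]\big)\le c\,(1+K_*)^6L^{-3}. \tag{15}$$

*Filter network.* We have $(q*\rho)(t)\le(e/L)e^{-t/L}$, and spikes are at least $L$ apart. So $q*\rho*S\le5/L$ and $K(t,t)\le25$. For large $L$ the bound (15) is below $L^{-2}$. Covering a window by at most $3L$ unit intervals gives $F\le3/L$.

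*Delay network from rest.* At most one spike contributes to $q*S$ at any time, so
$$K(t,t)\le L^2\|q\|_\infty^2\sup_{s\le t-\delta_{\min}}\mu\big(\text{spike in }(s-1,s]\big). \tag{16}$$
If the supremum is at most $L^{-2}$, we may take $K_*=\|q\|_\infty^2$ up to time $t$. For large $L$, Eq. (15) then extends the bound $L^{-2}$ to all $s\le t$. Induction in steps of $\delta_{\min}$ gives $F\le3/L$ at all times.

*Delay network after a volley.* Let $p(t)$ be the probability of a spike in $(t-2L,t]$. Then $p(t)=1$ for $0\le t<2L$. Take $t\ge2L$ and assume $p(t-2)\ge2/5$.

The postsynaptic potential $\epsilon(t)=\int_0^te^{-(t-s)}q(s)\,ds$ is nonnegative and is at least $e^{-2}$ on $[1,2]$. A spike at $s\in(t-2-2L,t-2]$ therefore gives $(\epsilon*S)(t-\delta)\ge e^{-2}$ for $\delta\in[t-s-2,t-s-1]$. On this interval the delay density is at least $e^{-3}/L$. Thus
$$\operatorname{Var}X(t)\ge L^2\,\mathbb E\big[(\epsilon*S)(t-\delta)^2\big]\ge\tfrac25e^{-7}L.$$

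If there is no spike in $(t-2L,t]$, then $t_0\le t-L$, and Eq. (14) gives $X(t)<v_{\rm thr}+e^{-L}X^*_{t-L}$. By Eq. (16), $K(s,s)\le cL^2$ at all times, so $\mathbb EX^*_{t-L}\le cL$. Consequently
$$1-p(t)\le\mu\big(X(t)\le2L^{1/4}\big)+\mu\big(X^*_{t-L}\ge e^LL^{1/4}\big)\le\tfrac12+cL^{-1/4}+cLe^{-L}.$$
For large $L$ this is at most $3/5$. Induction in steps of $2$ gives $F(t)=p(t+2L)\ge2/5$ for all $t\ge0$. ∎
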